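# On the least exponent for which the SIMP method is exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SIMP method replaces a 0–1 problem with volume $V$ by a continuous problem that depends on an exponent $p$. Suppose that the partial derivatives of the objective lie between two negative constants with ratio $\kappa>1$. We prove that the two problems have the same global solutions whenever $p>\log(1+\kappa/V)/\log(1+1/V)$, and that this number cannot be lowered. The same threshold holds for compliance with stiffness contrast $\kappa$, provided that the optimum cannot be reached with less material. For compliance we also find the sharp threshold beyond which no local minimizer has a strained grey element. Both results extend to matroid constraints. For arbitrary constraints, imposed through their convex hull, the global threshold is found asymptotically as $\kappa\to\infty$. Finally, under an assumption weaker than that of Martínez's convergence theorem, we obtain the optimal rate $o(1/p)$, and exactness for finite $p$ if the objective is subanalytic.

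## 1 Introduction

A basic problem of Topology Optimization is to choose which $V$ of $n$ elements receive material:

$$\text{Minimize } f(x)\ \text{ s.t. } \sum_{i=1}^n x_i=V,\quad x\in\{0,1\}^n. \tag{1}$$

Here $V\in\{1,\dots,n-1\}$. Writing $x^p=(x_1^p,\dots,x_n^p)$, the SIMP (Solid Isotropic Material with Penalization) method [3, 4] solves instead

$$\text{Minimize } f(x^p)\ \text{ s.t. } \sum_{i=1}^n x_i=V,\quad x\in[0,1]^n. \tag{2}$$

We call a real exponent $p\ge1$ *exact* if the two problems have the same set of global solutions. An index $i$ is *grey* at $x$ if $0<x_i<1$.

Three earlier results are close to ours.

(a) Rietz [14] (see the statement in [11]) proved that some finite $p$ is exact if (1) has a unique solution and $-\kappa m\le\partial f/\partial x_i\le-m<0$ on $[0,1]^n$ for all $i$.

(b) Martínez [11] assumed only that $f$ is continuous and strictly decreasing in each variable. He proved that limit points of solutions of (2), as $p\to\infty$, solve (1). Hence rounded solutions are optimal for large $p$. His theorem gives neither a rate nor a bound for $p$.

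(c) Stolpe and Svanberg [15] replaced $t^p$ by a rational function, now called RAMP. It makes the compliance concave once its parameter reaches a value determined by the stiffness contrast.

Recent analyses such as [9, 13] treat a different question: the convergence of algorithms or discretizations for a fixed material law.

We determine how large $p$ has to be. Under the derivative bounds in (a), with or without uniqueness, every

$$p>\frac{\log(1+\kappa/V)}{\log(1+1/V)} \tag{3}$$

is exact. The bound is the best possible for all $n$, $V$ and $\kappa>1$. It depends neither on $n$ nor on the gap between the best and the second best design. Compliance need not satisfy the bounds in (a), because an element may be unstrained. Nevertheless, (3) is also the sharp bound for compliance, with $\kappa$ equal to the contrast, as long as the optimum cannot be reached with less material. We know of no earlier determination of these thresholds.

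In Section 2 we strengthen Martínez's theorem, prove (3) and its version for matroids, and treat local minimizers of compliance. In Section 3 we show that these results are sharp and consider arbitrary additional constraints. Section 4 contains final remarks.

## 2 Exactness results

We allow additional constraints from the start. Let $X\subset\{0,1\}^n$ have at least two points, all with $\sum_i x_i=V$, and let $P$ be its convex hull. The original problem is

$$\text{Minimize } f(x)\ \text{ s.t. } x\in X, \tag{4}$$

with optimal value $f^*$ and solution set $X^*$. The SIMP problem is

$$\text{Minimize } g_p(x)\equiv f(x^p)\ \text{ s.t. } x\in P. \tag{5}$$

When $X$ is the whole feasible set of (1), these are (1) and (2), and we speak of the *volume case*.

The binary points of $P$ are those of $X$, and $g_p=f$ on $X$. So, for continuous $f$, the exponent $p$ is exact if and only if all solutions of (5) are binary.

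Scalar functions act on vectors componentwise. We write $y<w$ if $y\le w$ and $y\ne w$, and we put $x(S)=\sum_{i\in S}x_i$. The coordinate vectors are $e_i$. Norms and distances are those of $\ell^1$.

### 2.1 Rate of convergence and finite termination

**Assumption 1.** *The function $f:[0,1]^n\to\mathbb R$ is continuous, and $f(y)>f^*$ whenever $y<w$ for some $w\in X$.*

This holds if $f$ is continuous and strictly decreasing in each variable. Part (i) below therefore contains Theorem 1 of [11], and its proof adapts the compactness argument given there.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) Let $\varphi_p:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\varphi_p(0)=0$, $\varphi_p(1)=1$ and $\lim_{p\to\infty}\varphi_p(t)=0$ for $t<1$. If $x(p)$ minimizes $f(\varphi_p(x))$ on $P$, then $\operatorname{dist}(x(p),X^*)\to0$.*

*(ii) If $\varphi_p(t)=t^p$, then $\operatorname{dist}(x(p),X^*)=o(1/p)$.*

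*(iii) If $f$ is subanalytic (for example, semialgebraic, or analytic near $[0,1]^n$), then every sufficiently large $p$ is exact.*

*Proof.* Every sequence of exponents tending to infinity has a subsequence along which $x(p)\to\bar x$ and $\varphi_p(x(p))\to\bar y$. It suffices to prove (i) and (ii) along such a subsequence.

Since $f(\varphi_p(x(p)))\le f^*$, we have $f(\bar y)\le f^*$. If $\bar x_i<t<1$, then eventually $\varphi_p(x_i(p))\le\varphi_p(t)$, so $\bar y_i=0$.

Let $w\in X$ have positive weight in a representation of $\bar x$ as a convex combination of points of $X$. Then $w_i=1$ whenever $\bar x_i=1$, so $\bar y\le w$. Assumption 1 gives $\bar y=w\in X^*$. Consequently $\bar x_i=1$ whenever $w_i=1$, and the volume constraint gives $\bar x=w$. This proves (i).

For the power law we obtain

$$p\,\|x(p)-w\|=2p\sum_{w_i=1}(1-x_i(p))\le-2\sum_{w_i=1}\log\big(x_i(p)^p\big)\to0,$$

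which is (ii).

For (iii) we use Łojasiewicz's inequality, a familiar tool in exact penalization [10]. It states that, if $G$ and $H$ are subanalytic functions on the same set, with compact graphs, and $G^{-1}(0)\subset H^{-1}(0)$, then $|G|\ge\gamma|H|^\nu$ for some $\gamma,\nu>0$ ([5], Theorem 6.4).

Let $Y=\{y\mid 0\le y\le w\text{ for some }w\in X\}$. On $Y$, the function $f-f^*$ is nonnegative and vanishes exactly on $X^*$. Hence, for some $\gamma,\nu>0$,

$$f(y)\ge f^*+\gamma\operatorname{dist}(y,X^*)^\nu\quad\forall\,y\in Y.$$

The same inequality, applied to $\|y-y'\|$ and $f(y)-f(y')$, gives $L,\alpha>0$ such that $|f(y)-f(y')|\le L\|y-y'\|^\alpha$ on the cube.

Let $x$ solve (5). By (i), if $p$ is large, there is $w\in X^*$ with $\delta\equiv\|x-w\|/2\le1/2$. The volume constraint gives

$$\sum_{w_i=0}x_i=\sum_{w_i=1}(1-x_i)=\delta.$$

Define $y\in Y$ by $y_i=w_ix_i^p$. Then $\|x^p-y\|\le\delta^p$ and $\|y-w\|\ge\delta$. All other points of $X$ are at distance at least 1 from $y$. Therefore

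$$f^*\ge f(x^p)\ge f^*+\gamma\delta^\nu-L\delta^{\alpha p}.$$

If $\delta>0$ and $\alpha p\ge\nu$, this implies $\gamma\le L\,2^{\nu-\alpha p}$, which is false for large $p$. So $x=w$. □

### 2.2 The sharp exponent

Fix $\kappa>1$ and define

$$D(t)=1+(\kappa-1)t,\qquad Z(t)=\frac{\kappa t}{D(t)},\qquad \psi_p(t)=Z(t^p).$$

**Assumption 2.** *The function $f:[0,1]^n\to\mathbb R$ is continuous and, for each $y\in[0,1]^n$, there is a vector $b=b(y)\ge0$ such that*

$$f(w)\le f(y)+b^T(Z(y)-w)\quad\forall\,w\in\{0,1\}^n. \tag{6}$$

Two classes of functions satisfy this assumption.

*Bounded slopes.* Suppose that $m>0$ and

$$mh\le f(y)-f(y+he_i)\le\kappa mh \tag{7}$$

whenever $h\ge0$ and both points are in the cube. This includes Rietz's class and implies Assumption 1. The number $D(y_i)(Z(y_i)-w_i)$ equals $\kappa y_i$ if $w_i=0$ and $-(1-y_i)$ if $w_i=1$. Passing from $y$ to $w$ one coordinate at a time, we get (6) with $b_i=mD(y_i)$.

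*Compliance with contrast $\kappa$.* Let $K_0,\dots,K_n$ be symmetric positive semidefinite matrices with positive definite sum, let $F$ be a load vector, and put

$$f(y)=F^TK(y)^{-1}F,\qquad K(y)=K_0+\sum_{i=1}^nD(y_i)K_i. \tag{8}$$

The weak material has modulus 1 and the strong one has modulus $\kappa$. Positive weighted sums over several loads also have this form, with block diagonal matrices.

Let $U=K(y)^{-1}F$ and $\sigma_i=U^TK_iU$. For $y'\in[0,1]^n$ and any vector $v$,

$$2D(y_i)U^TK_iv-D(y_i')v^TK_iv\le\frac{D(y_i)^2}{D(y_i')}\sigma_i,\qquad 2U^TK_0v-v^TK_0v\le\sigma_0.$$

We add these inequalities and use the identities

$$f(y')=\max_v\,\big(2F^Tv-v^TK(y')v\big),\qquad f(y)=\sigma_0+\sum_{i=1}^nD(y_i)\sigma_i,\qquad \frac1D=1-\Big(1-\frac1\kappa\Big)Z.$$

The result is

$$f(y')\le f(y)+b^T(Z(y)-Z(y')),\qquad b_i=(1-1/\kappa)D(y_i)^2\sigma_i. \tag{9}$$

In particular, (6) holds. Inequality (9) is the classical complementary energy bound. It expresses the concavity exploited in [15].

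The threshold depends on $X$ through one integer. Call $S\subset\{1,\dots,n\}$ *admissible* if some $w\in X$ equals 1 on $S$. A *circuit* is a minimal set that is not admissible. Let $c+1$ be the largest size of a circuit. Since $X$ has at least two points, $c\ge1$. Put

$$t_0=\frac c{c+1},\qquad p_c(\kappa)=\frac{\log(1+\kappa/c)}{\log(1+1/c)}.$$

We say that $X$ is *matroidal* if it consists of the incidence vectors of the bases of a matroid [12]. The volume case is matroidal, with $c=V$. So is the problem with prescribed volumes in the regions of a partition, and then $c$ is at most the largest of these volumes. If one candidate is chosen in each region, then $c=1$.

We use Edmonds' theorem [7]. For a matroid with rank function $r$, the convex hull of the independent sets is

$$\{z\ge0\mid z(S)\le r(S)\ \ \forall\,S\}.$$

The convex hull of the bases, called the base polytope, is the face on which the sum of all coordinates equals the rank.

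**Theorem 2.** *Suppose that Assumption 2 holds and $X$ is matroidal. Let $q=p_c(\kappa)$.*

*(i) Let $p\ge q$ and $x\in P$. If $w$ maximizes $b(x^p)^Tw$ on $X$, then $f(w)\le g_p(x)$. In particular, (4) and (5) have the same optimal value.*

*(ii) Let $p>q$ and let $x$ solve (5). Every $w\in X$ that agrees with $x$ at the indices that are not grey solves (4).*

*(iii) If Assumption 1 also holds, every $p>q$ is exact.*

In the volume case, the rounding in (i) simply selects the $V$ largest numbers $b_i$.

The proof needs a lemma. Exchanges between two coordinates, as in its part (a), are the standard device of pipage rounding [1, 6].

**Lemma 1.** *Let $x$ belong to the base polytope of a matroid whose circuits have at most $c+1$ elements. The grey indices can be partitioned into blocks $G$, each with at least two elements, such that:*

*(a) for $j,k\in G$ and small $|\varepsilon|$, the point $x+\varepsilon(e_j-e_k)$ is in the base polytope;*

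*(b) the restriction of $x$ to $G$ is in the base polytope of a matroid $M_G$ whose circuits have at most $c+1$ elements;*

*(c) the two smallest coordinates $s\le u$ of $x$ on $G$ satisfy $su\le t_0^2$.*

*Proof.* Call $S$ tight if $x(S)=r(S)$. By submodularity, unions and intersections of tight sets are tight. Take a maximal chain of tight sets $\emptyset=S_0\subset S_1\subset\cdots$, ending at the ground set, and consider the differences $S_l\setminus S_{l-1}$.

If $T$ is tight, so is $(T\cap S_l)\cup S_{l-1}$, which must then equal $S_{l-1}$ or $S_l$. Hence every tight set is a union of differences.

If $x_i=1$, then $\{i\}$ is tight. If $x_i=0$, its complement is tight. In both cases $\{i\}$ is a difference. Conversely, the sum of $x$ over a difference is an integer. So the differences with at least two elements partition the grey indices, and we take them as the blocks. An exchange inside a block preserves all tight constraints, which proves (a).

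For $G=S_l\setminus S_{l-1}$, let $M_G$ be the minor with rank function

$$r_G(T)=r(T\cup S_{l-1})-r(S_{l-1}),\qquad T\subset G.$$

Then $x(T)\le r_G(T)$, with equality for $T=G$. Each circuit of a minor is contained in a circuit of the original matroid. This proves (b).

Since $r_G(G)=x(G)<|G|$, the matroid $M_G$ has a circuit $C$. It is not a singleton, because $x>0$ on $G$. With $j=|C|-1\le c$ we have $s+ju\le x(C)\le j$, so $s\le c(1-u)$. If $u\le t_0$, then (c) is clear. If $u>t_0$, then, since $t_0\ge1/2$,

$$su\le cu(1-u)\le ct_0(1-t_0)=t_0^2.\qquad □$$

We also record some properties of the increasing function $\psi_p$, for $p>1$ and $0<t<1$. First,

$$\psi_p(t)\le t\iff\kappa\le R_p(t)\equiv\frac{t^{-p}-1}{t^{-1}-1}=\frac{1-t^p}{1-t}\,t^{1-p}, \tag{10}$$

and equality holds on both sides together. By convexity of the $p$-th power, $R_p$ is decreasing, $R_p>p$, and $(1-t^p)/(1-t)$ is increasing. Moreover, $R_p(t_0)=\kappa$ exactly when $p=p_c(\kappa)$. In particular, $1<p_c(\kappa)<\kappa$.

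Second, put $\beta=(p-1)/(p+1)$ and define $t_*>0$ by $(\kappa-1)t_*^p=\beta$. Differentiation gives

$$\psi_p'(t)=\frac{\kappa p\,t^{p-1}}{D(t^p)^2},\qquad \chi(t)\equiv\frac{\psi_p''(t)}{\psi_p'(t)}=\frac{p-1}{t}\cdot\frac{1-(t/t_*)^p}{1+\beta(t/t_*)^p}. \tag{11}$$

So $\psi_p''$ is positive below $t_*$ and negative above $t_*$.

*Proof of Theorem 2.* Let $Q=\{z\ge0\mid z\le x\text{ for some }x\in P\}$. This set is compact and convex. We show first that the inclusion

$$\psi_q(x)\in Q\quad\forall\,x\in P \tag{12}$$

implies (i)–(iii). This implication holds for any $X$ and any $q\ge1$.

Let $p\ge q$, and let $b=b(x^p)$ and $w$ be as in (i). Since $b\ge0$, (12) gives $b^T\psi_q(x)\le b^Tw$. By (6),

$$f(w)-g_p(x)\le b^T(\psi_p(x)-\psi_q(x))\le0. \tag{13}$$

This is (i).

Now let $p>q$ and let $x$ solve (5). Then $g_p(x)=f^*$, so equality holds throughout (13). At grey indices $\psi_p(x_i)<\psi_q(x_i)$, and therefore $b_i=0$. By (6), every binary vector $w'$ that agrees with $x$ at the other indices satisfies $f(w')\le f^*$. This proves (ii).

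If $x$ has a grey index, take $w'$ equal to zero at all grey indices. Its support is admissible and has fewer than $V$ elements. This contradicts Assumption 1, and (iii) follows.

It remains to prove (12). Take $p=q$ in (10) and (11), and write $\psi=\psi_q$. We claim that, for any matroid whose circuits have at most $c+1$ elements, $\sum_i\psi(x_i)$ does not exceed the rank on the base polytope.

Let $x$ maximize this sum. Since $\psi$ fixes 0 and 1, it suffices to show, for each block $G$ of Lemma 1, that

$$\sum_{i\in G}\psi(x_i)\le x(G). \tag{14}$$

By Lemma 1(a), for distinct $j,k\in G$,

$$\psi'(x_j)=\psi'(x_k),\qquad\psi''(x_j)+\psi''(x_k)\le0.$$

By the second condition, at most one coordinate in $G$ is below $t_*$. By the first, the coordinates that are not below $t_*$ coincide. So the coordinates on $G$ are $s,u,\dots,u$, with $s\le u$.

If $u\le t_0$, then (14) follows from (10).

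Suppose that $u>t_0$. On a circuit $C$ of $M_G$, the mean of $x$ is at most $(|C|-1)/|C|\le t_0$. Hence the $|G|-1$ indices listed with value $u$ form an independent set. The rank $x(G)$ is less than $|G|$, so it equals $|G|-1$. In other words,

$$s=(|G|-1)(1-u). \tag{15}$$

From $\psi'(s)=\psi'(u)$ we get $D(s^q)/D(u^q)=(s/u)^{(q-1)/2}$. Using Lemma 1(c),

$$\frac{(1-\psi(u))/(1-u)}{\psi(s)/s}=\frac{1-u^q}{\kappa(1-u)}\,(su)^{-(q-1)/2}\ge\frac{1-t_0^q}{\kappa(1-t_0)}\,t_0^{1-q}=1.$$

By (15), this means that $\psi(s)\le(|G|-1)(1-\psi(u))$, which is (14). The claim is proved.

Finally, take any $x\in P$ and any set $S$. Every independent subset of $S$ extends to a basis of $S$. So the restriction of $x$ to $S$ is bounded above by a point in the base polytope of the restricted matroid. Since $\psi$ is increasing, the claim gives $\sum_{i\in S}\psi(x_i)\le r(S)$. Edmonds' theorem now yields (12). □

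### 2.3 Local minimizers

The theorems of [11, 14] concern global solutions, which are hard to compute. For compliance, a larger explicit exponent controls all local minimizers.

**Theorem 3.** *Let $f$ be given by (8) and let $X$ be matroidal. Suppose that $p>1$ and*

$$\frac{p-1}{p+1}\Big(1+\frac1c\Big)^p>\kappa-1. \tag{16}$$

*Let $x$ be a local minimizer of (5), with displacement $U=K(x^p)^{-1}F$. Then every grey element is unstrained, that is, $K_iU=0$. Consequently, changing the grey coordinates in any way leaves the displacement and the compliance unchanged.*

*Proof.* Condition (16) says that $t_*>t_0$. Let $b=b(x^p)$ be as in (9). Then

$$g_p(x')\le g_p(x)+b^T(\psi_p(x)-\psi_p(x'))\quad\forall\,x'\in P,$$

so $x$ is a local maximizer of $b^T\psi_p(\cdot)$ on $P$.

Let $G$ be a block. By Lemma 1(a), $b_i\psi_p'(x_i)$ has the same value $\lambda\ge0$ for all $i\in G$. Suppose that $\lambda>0$. The second order condition, applied to the two smallest coordinates $s\le u$ on $G$, gives

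$$\chi(s)+\chi(u)\le0. \tag{17}$$

By Lemma 1(c), $su<t_*^2$. Thus $s<t_*$ and $\chi(s)>0$, so (17) forces $u>t_*$. Put $\tau=(u/t_*)^p>1$. Then $(s/t_*)^p<1/\tau$. Since $(1-z)/(1+\beta z)$ decreases with $z$, (11) gives

$$\chi(s)+\chi(u)\ge(p-1)(\tau-1)\Big[\frac1{s(\tau+\beta)}-\frac1{u(1+\beta\tau)}\Big]. \tag{18}$$

On the other hand,

$$\frac{d}{d\log\tau}\log\frac{\tau+\beta}{1+\beta\tau}=\frac{1-\beta^2}{1+\beta^2+\beta(\tau+1/\tau)}\le\frac{1-\beta}{1+\beta}=\frac1p.$$

Integrating from $\tau=1$, we obtain

$$\frac{\tau+\beta}{1+\beta\tau}\le\tau^{1/p}=\frac u{t_*}<\frac us.$$

So the right-hand side of (18) is positive, contradicting (17).

Therefore $\lambda=0$. For $i\in G$ this gives $U^TK_iU=0$, and hence $K_iU=0$. The equilibrium equation is then satisfied by the same $U$ after any change of the grey coordinates. □

## 3 Counterexamples and extensions

### 3.1 The exponents cannot be lowered

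Consider $n$ springs in series, with flexibilities $\ell_i>0$, under a unit load. Taking the elongations as coordinates, this is (8) with $K_0=0$, $K_i=\ell_i^{-1}e_ie_i^T$ and $F=(1,\dots,1)^T$. Every spring is strained, $f$ is strictly decreasing, and

$$g_p(x)=\sum_i\ell_i-(1-1/\kappa)\sum_i\ell_i\psi_p(x_i). \tag{19}$$

*Global solutions.* Let $X$ be arbitrary and let $C$ be a circuit with $c+1$ elements. For each $j\in C$, choose a point of $X$ equal to 1 on $C\setminus\{j\}$. It necessarily vanishes at $j$. The average $\bar x\in P$ of these points equals $t_0$ on $C$.

If $1\le p<p_c(\kappa)$, then $\psi_p(t_0)>t_0$, so

$$\sum_{i\in C}\psi_p(\bar x_i)>c\ge w(C)\quad\forall\,w\in X.$$

Take $\ell_i=1$ on $C$ and $\ell_i$ small elsewhere. Then $g_p(\bar x)<f^*$, and no solution of (5) is binary.

In the volume case, $\bar x$ vanishes outside $C$ and we may take all $\ell_i=1$. Then $g_p(\bar x)=f^*$ at $p=p_V(\kappa)$, so the strict inequality in Theorem 2(iii) is needed too.

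*Local minimizers.* Keep the volume case and $\ell_i=1$. Suppose that $p>1$ and that (16) is strictly reversed. Then $\psi_p''(t_0)<0$ and $\psi_p'(0)=0<\psi_p'(t_0)$. So the function $\psi_p(t)-\psi_p'(t_0)t$ on $[0,1]$ has strict local maxima at 0 and at $t_0$. By (19) and the volume constraint, $\bar x$ is a strict local minimizer with $V+1$ strained grey elements. Thus the threshold in Theorem 3 is sharp.

*Rietz's class.* In the volume case, let

$$f_0(y)=-\kappa\sum_iy_i+(\kappa-1)\max_{w\in X}w^Ty.$$

Then $f_0=-V$ on $X$, while $f_0(\bar x^p)=-(\kappa+V)t_0^p<-V$ for $p<p_V(\kappa)$. Choose distinct numbers $\lambda_i\in[1,\kappa]$ and, for $0<\varepsilon<1$, put

$$f_\varepsilon(y)=(1-\varepsilon)\Big[-\kappa\sum_iy_i+(\kappa-1)\,\varepsilon\log\sum_{w\in X}e^{w^Ty/\varepsilon}\Big]-\varepsilon\sum_i\lambda_iy_i.$$

This function is analytic, with partial derivatives in $[-\kappa,-1]$. The bracket is constant on $X$ by symmetry, so (1) has a unique solution. Since $f_\varepsilon\to f_0$ uniformly, a given $p<p_V(\kappa)$ is not exact for small $\varepsilon$. Hence (3) is sharp even under all of Rietz's conditions.

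### 3.2 The limits of Theorem 1

The rate $o(1/p)$ cannot be improved, and "subanalytic" cannot be replaced by $C^\infty$, even for strictly decreasing $f$.

Let $0<\varepsilon_p\le1/4$, $p=1,2,\dots$, be any sequence tending to zero, and put $\delta_p=2\varepsilon_p/p$. Let $E(s)=e^{-1/s}$ for $s>0$ and $E(s)=0$ otherwise. Define

$$\omega(s)=e^3E(s-1/2)+\sum_{k\ge2}2^{-k}\eta_kE(s-2^{-k}),\qquad\eta_k=\min\big(\{1\}\cup\{\delta_p^p\mid2\varepsilon_p>2^{-k}\}\big).$$

Each minimum is over a finite set, so $0<\eta_k\le1$. All derivatives of $E$ are bounded, so $\omega$ is $C^\infty$. It is strictly increasing on $[0,1]$, with $\omega(0)=0$, $\omega(1)>1$ and $\omega(2\varepsilon_p)\le\delta_p^p/2$.

Take $n=2$, $V=1$ and $f(y)=\omega(1-y_1)-y_2$. The only solution of (1) is $(1,0)$, with value 0. However,

$$g_p(1-\delta_p,\delta_p)\le\omega(p\delta_p)-\delta_p^p\le-\delta_p^p/2.$$

Every solution $(1-t,t)$ of (2) therefore has $t^p\ge\delta_p^p/2$, and so $t\ge\varepsilon_p/p$.

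Assumption 1 cannot be dropped either. Consider the volume case with $f$ continuous and nonincreasing, and suppose that $f(y)\le f^*$ for some $y<w\in X$. Choose $i$ with $y_i<w_i$ and $j$ with $w_j=0$. For any $p$ and small $\varepsilon>0$, the grey point $x=w-\varepsilon e_i+\varepsilon e_j$ satisfies $x^p\ge y$. Then $g_p(x)\le f^*$, so $p$ is not exact.

Thus, in the volume case, *a continuous, nonincreasing, subanalytic objective has an exact exponent if and only if it satisfies Assumption 1.*

### 3.3 Arbitrary additional constraints

Martínez ([11], Section 3.4) showed that SIMP may fail if an additional constraint is carried over unchanged. Theorem 1 shows that this does not happen when the constraints are imposed through the convex hull of $X$. We now prove that the largest circuit governs the threshold even when $X$ is not matroidal.

**Theorem 4.** *Suppose that Assumption 2 holds, and let $X$ be any set as in Section 2. Then conclusions (i)–(iii) of Theorem 2 hold with*

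$$q=\min\Big\{\kappa,\ \frac{\log(1+4\kappa)}{\log(1+1/c)}\Big\}.$$

This value exceeds the lower bound $p_c(\kappa)$ of Section 3.1 by at most $(c+1)\log(4c)$. So, for every $X$, the threshold for exactness under Assumptions 1 and 2 is asymptotic to $\log\kappa/\log(1+1/c)$ as $\kappa\to\infty$.

*Proof.* It suffices to prove (12). For $q=\kappa$ it follows from (10), because $R_q>q$. So assume that $t_0^{-q}=1+4\kappa$, and note that $q>2$. Fix $x\in P$. We construct a function $\mu\ge\psi_q$ with $\mu(x)\in Q$.

*Step 1: voting.* We use a voting rule of the near-unanimity type known from universal algebra [2]. Write $x$ as the mean of a random point of $X$. For an integer $k\ge0$, draw $N=(c+1)k+1$ independent copies of this point. Keep the indices that are zero in at most $k$ copies.

Any set of at most $c+1$ kept indices contains a zero in at most $(c+1)k<N$ copies, so it is admissible. The kept set therefore contains no circuit, and is admissible itself. Taking expectations gives $\mu_k(x)\in Q$, where $\mu_k(t)$ is the probability of at least $ck+1$ successes in $N$ trials with success probability $t$.

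Put $\zeta(t)=t^c(1-t)$. Then $\mu_k'=N\binom{N-1}{k}\zeta^k$, so

$$\mu_k(t)=\int_0^t\zeta^k\Big/\int_0^1\zeta^k.$$

*Step 2: mixing.* The function $\zeta$ increases on $[0,t_0]$ and decreases on $[t_0,1]$. Let $h(t)$ be the point of $[t_0,1]$ with $\zeta(h(t))=\zeta(t)$. Thus $h(t)=t$ for $t\ge t_0$.

The number $B=1/h$ satisfies $B=1+\zeta B^{c+1}$, with $B=1$ when $\zeta=0$. For $a=q-1$, the generalized binomial series ([8], Section 5.4) gives

$$h^{-a}=\sum_{k\ge0}\frac a{(c+1)k+a}\binom{(c+1)k+a}{k}\zeta^k.$$

The coefficients are positive, and the radius of convergence is $c^c/(c+1)^{c+1}=\zeta(t_0)$. By analyticity in $\zeta$, the identity holds for all $t\ne t_0$. Integrating term by term, we see that

$$\mu(t)\equiv\int_0^th^{1-q}\Big/\int_0^1h^{1-q}$$

is a countable convex combination of the $\mu_k$. Hence $\mu(x)\in Q$.

*Step 3: $-1\le h'\le0$ on $(0,t_0)$.* On this interval $h$ decreases, and $\rho=t/h(t)$ increases from 0 to 1. Put $\Sigma=\sum_{j=0}^c\rho^j$. Solving $\zeta(\rho h)=\zeta(h)$ gives $h=1-\rho^c/\Sigma$ and $t=1-1/\Sigma$. So

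$$t+h=2-\frac{1+\rho^c}{\Sigma}.$$

With $\rho=e^{-\theta}$,

$$\frac{2\Sigma}{1+\rho^c}=\sum_{j=0}^c\frac{\cosh((c/2-j)\theta)}{\cosh(c\theta/2)}.$$

Each term is nonincreasing in $\theta\ge0$, because $|c/2-j|\le c/2$. Therefore $t+h(t)$ is nondecreasing in $t$, as required.

*Step 4: comparison.* By Step 3 and a change of variable,

$$\int_{t_0}^1v^{1-q}\,dv=\int_0^{t_0}h^{1-q}|h'|\le\int_0^{t_0}h^{1-q},$$

so $\mu(t_0)\ge1/2$.

On $(0,t_0)$ we also have $(th)'\ge h-t>0$. Hence $\mu'(t)/t^{q-1}$, which is proportional to $(th)^{1-q}$, decreases there. So does $\mu(t)/t^q$. Consequently, for $t\le t_0$,

$$\mu(t)\ge\tfrac12t_0^{-q}t^q\ge\kappa t^q\ge\psi_q(t).$$

For $t\ge t_0$, put $T=t^{-q}-1$. Then

$$\int_t^1v^{1-q}\,dv\le\int_t^1v^{-1-q}\,dv=\frac Tq,\qquad\int_{t_0}^1v^{1-q}\,dv\ge t_0^2\,\frac{t_0^{-q}-1}q\ge\frac\kappa q.$$

It follows that

$$1-\mu(t)\le\frac12\min\Big\{1,\frac T\kappa\Big\}\le\frac T{T+\kappa}=1-\psi_q(t).$$

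So $0\le\psi_q(x)\le\mu(x)$, and (12) holds. □

### 3.4 Other volume constraints

Suppose that $f$ is nonincreasing, Assumption 1 holds, and $p$ is exact in the volume case. Then $p$ remains exact when $\sum_ix_i=V$ is replaced by $\sum_ix_i\le V$ in both (1) and (2).

Indeed, the optimal values do not change, and by Assumption 1 neither do the solutions of (1). Suppose that a continuous solution $x$ had $\sum_ix_i<V$. For some $0<\theta<1$, the point with coordinates $x_i+\theta(1-x_i)$ would have volume $V$. It would be a solution of (2) that is not binary, a contradiction.

Inequality (6) also gives information below the threshold, and for unequal element volumes $v_i>0$. Suppose that Assumption 2 holds, and let $p\ge1$ and $x\in[0,1]^n$. Maximize $b(x^p)^Tz$ subject to $z\in[0,1]^n$ and $v^Tz\le v^T\psi_p(x)$. An optimal vertex has at most one grey coordinate. Round it up to obtain a binary vector $w$. Since $\psi_p(t)\le\min\{1,\kappa t^p\}\le\kappa^{1/p}t$, we get

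$$f(w)\le f(x^p),\qquad v^Tw\le\kappa^{1/p}\,v^Tx+\max_iv_i.$$

So, apart from one element, removing the grey costs at most a factor $\kappa^{1/p}$ in volume, on any mesh.

## 4 Final remarks

(a) For fixed $V$, the threshold (3) grows logarithmically in $\kappa$. For $\kappa=1000$ and $V=10$ it is about 48.4. When one candidate is chosen in each region, the threshold is $\log_2(1+\kappa)$, whatever the number of regions.

(b) For fixed $\kappa$, the threshold (3) tends to $\kappa$ as $V\to\infty$. By Section 3.1, a proof that $p=3$ is exact at high contrast must use more about the structure than the form (8).

(c) Martínez [11] proposed trying $\varphi_p(t)=\max\{t/p,\ pt-p+1\}$. Under Assumption 2, the least parameter that guarantees equal optimal values for this function is $p=\kappa$, for every $X$.

To see that it suffices, note that the convex RAMP function $Z^{-1}(t)=t/(\kappa-(\kappa-1)t)$ has tangents $t/\kappa$ and $\kappa t-\kappa+1$ at the endpoints. So $Z(\varphi_p(t))\le t$ for $p\ge\kappa$, and the proof of Theorem 2(i) applies. For $1\le p<\kappa$, the slope $\kappa/p$ of $Z\circ\varphi_p$ at 0 exceeds its slope $p/\kappa$ at 1. With identical springs, a small step from any point of $X$ towards another then lowers the objective.

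The power law has the same slope $p$ at $t=1$, but its threshold in the matroidal case is strictly smaller.

(d) For sets $X$ that are not matroidal, we have determined the threshold only up to an additive term that depends on $c$. Its exact value is left open. The convex hull of such a set may also be hard to describe, and none of our results makes the global solution of (5) easy.
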